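# EXACT CONDITIONS FOR SECOND ORDER EXPANSIONS OF CONVEX FUNCTIONALS, AND OF L- AND M-STATISTICS WITH MONOTONE SCORES

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $T_n$ be computed from an i.i.d. sample, and let $Y_n=n(T_n-\theta-n^{-1}\sum V(X_i))$ be its normalized remainder after linearization. Boos (1977) obtained a quadratic approximation and a weighted chi-square limit for $Y_n$ by assuming a second differential. We determine when these conclusions hold in three settings.

The first is a convex functional which is a supremum of integrals, attained at the true law, and has a quadratic second derivative along step densities. The approximation given by that derivative holds in mean if and only if its trace is finite and $n$ times the bias tends to the trace. If the bias is $O(1/n)$, the approximation holds in probability if and only if $Y_n$ has the predicted limit law.

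The second is an L-statistic with monotone score and any distribution function, subject to integrability conditions that define the statistic and its influence function. We give necessary and sufficient conditions for $Y_n=O_p(1)$, and for approximation by some trace class quadratic form.

The third is a consistent M-estimator of a real parameter whose score is monotone or one-sided Lipschitz, with finite positive variance and a mean of negative slope at the true value. We again give necessary and sufficient conditions for such an approximation.

## 1. Introduction.

The expansion of a statistical function $T(P_n)$ about the underlying law $P$ goes back to von Mises (1947) and Filippova (1962). Here $P_n$ is the empirical measure of $X_1,\dots,X_n$, which are i.i.d. throughout this paper, and $Pf=\int f\,dP$. If $V$ is the influence function, the second order behavior of $T(P_n)$ is that of

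$$Y_n=n\,(T(P_n)-T(P)-P_nV).\tag{1.1}$$

Theorem 1 of Boos (1977) concludes that

$$Y_n-\frac1n\sum_{i=1}^n\sum_{l=1}^nQ(X_i,X_l)\xrightarrow{p}0,\tag{1.2}$$

$$Y_n\xrightarrow{d}\sum_j\lambda_jZ_j^2,\tag{1.3}$$

where the $\lambda_j$ are the eigenvalues of the kernel $Q$ and the $Z_j$ are independent standard normal variables. Its main hypothesis, a weak stochastic second differential, is itself a statement of the form (1.2). Summability of the eigenvalues is also assumed. Boos verified (1.2) for L-statistics with Lipschitz scores and for M-statistics with continuously differentiable scores, under further conditions.

Much weaker sufficient conditions have since been found. For general functionals there is the second order delta method, based on Hadamard differentiability (Shapiro (2000), Ren and Sen (2001), Chen and Fang (2019)). For M-estimators see Jurečková (1985), Jurečková and Sen (1987, 1996), Arcones and Mason (1997), Lachout and Paulauskas (2000), Hengartner and Wegkamp (2004) and Omelka (2010). That work includes regression models and rates other than $1/n$, which we do not treat. For L-statistics, conditions for $Y_n=O_p(1)$ are given by Jurečková and Sen (1996) and Hönschová and Rublík (2009). The remainder there is an integral of the Vervaat process (Vervaat (1972); Gribkova, Wang and Zitikis (2025)). Necessary and sufficient conditions are known at first order (Mason and Shorack (1992), Beare and Kaji (2026)), but we know of none for (1.2) and (1.3) in the settings below.

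Our purpose is to supply such conditions. In Section 2 we treat convex functionals that are suprema of integrals. We assume no norm and no differential, only second derivatives in step directions. The expansion is then decided by a single numerical condition, and summability of the eigenvalues follows from a bias of order $1/n$. In Section 3 we characterize the existence of an expansion, with any trace class kernel, for L-statistics with monotone scores and for one-parameter M-statistics with one-sided Lipschitz scores. Those two theorems are proved directly and assume no second order smoothness.

## 2. Convex Functionals.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(P)$, and $L^2_0$ for its mean zero subspace. Put $S_nf=\sum_{i\le n}f(X_i)$ and $\alpha_n(f)=\sqrt n(P_nf-Pf)$.

Let $A$ be a self-adjoint trace class operator on $L_0^2$, with nonzero eigenvalues $\lambda_j$ and orthonormal eigenfunctions $f_j$. Set

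$$W_n(A)=\sum_j\lambda_j\alpha_n(f_j)^2 .$$

Since $\sum|\lambda_j|<\infty$ and $E\alpha_n(f_j)^2=1$, the central limit theorem gives $W_n(A)\xrightarrow{d}\sum\lambda_jZ_j^2$.

DEFINITION. A statistic $T_n$ has a *second order expansion* about $\theta$, with influence function $V$, if for some such $A$

$$Y_n=n(T_n-\theta-P_nV)=W_n(A)+o_p(1).\qquad\square\tag{2.1}$$

Let $Q$ be any symmetric degenerate kernel of $A$ with $Q(X,X)$ integrable. Comparison with the kernel $\sum\lambda_jf_j(x)f_j(y)$ gives

$$n^{-1}\sum_{i,l}Q(X_i,X_l)=W_n(A)+EQ(X,X)-\operatorname{tr}A+o_p(1),\tag{2.2}$$

because the terms with $i\ne l$ agree almost surely and the law of large numbers applies to the rest. Thus (2.1) is the conjunction of (1.2) and (1.3) for some such kernel. By (2.2), expansions may be added and subtracted.

Fix an increasing sequence of finite partitions of the sample space into cells of positive probability. Let $H_k\subset L^2_0$ consist of the functions constant on the cells of the $k$th partition, and suppose $H=\bigcup H_k$ is dense in $L_0^2$. On the line, intervals will do. We make two assumptions.

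**(C1)** $T(G)=\sup_{\varphi\in\Phi}G\varphi$ for a family $\Phi$ of real-valued $P$-integrable functions. The supremum at $P$ is attained at some $\varphi_0$, and $T(P_n)$ is a finite random variable. We put $V=\varphi_0-T(P)$.

**(C2)** There is a quadratic form $q$ on $H$ such that, for each fixed $h\in H$,

$$T((1+th)P)=T(P)+tP(Vh)+t^2q(h)+o(t^2),\qquad t\downarrow0 .$$

By (C1), $Y_n\ge0$ and $q\ge0$. Let $\tau_k$ be the trace of $q$ on $H_k$, and let $\tau=\lim\tau_k\le\infty$. If $\tau<\infty$, then $q(h)\le\tau\|h\|^2$, so $q(h)=\langle Ah,h\rangle$ for a nonnegative operator $A$ of trace $\tau$. Finally let

$$b_n=n\,(ET(P_n)-T(P))=EY_n .$$

THEOREM 1. *Assume* (C1) *and* (C2).

(a) $\liminf b_n\ge\tau$. *In particular, a bias of order $1/n$ forces $\tau<\infty$.*

(b) *If $\limsup b_n<\infty$, the following are equivalent:*

$$Y_n=W_n(A)+o_p(1);\tag{2.3}$$
$$Y_n\xrightarrow{d}\textstyle\sum\lambda_jZ_j^2;\tag{2.4}$$
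$$\limsup_n E\min(Y_n,x)\le\tau\quad\text{for every }x>0.\tag{2.5}$$

(c) *If $\tau<\infty$, then $E|Y_n-W_n(A)|\to0$ if and only if $b_n\to\tau$.*

PROOF. Replace $\Phi$ by $\Phi-\varphi_0$. This leaves $Y_n$ and $q$ unchanged, and now $0\in\Phi$, $T(P)=0$, $V=0$ and $Y_n=nT(P_n)$.

*Step 1. Linear minorants.* For $h\in H$ and large $n$, choose $\varphi_{n,h}\in\Phi$ attaining the supremum at $(1+h/\sqrt n)P$ to within $n^{-2}$. Take $\varphi_{n,0}=0$. Put

$$L_n(h)=S_n\varphi_{n,h}\le Y_n,\qquad \ell_n(h')=nP[\varphi_{n,h}(1+h'/\sqrt n)] .$$

The function $\ell_n$ is affine on $H$. By (C2), $\limsup\ell_n(h')\le q(h')$ for every $h'$, and $\ell_n(h)\to q(h)$. Take $h'=h+\epsilon u$ and let $\epsilon\to0$ from either side. It follows that $\ell_n(h+u)-\ell_n(h)\to2q(h,u)$, where $q(\cdot,\cdot)$ is the bilinear form of $q$. Hence $\ell_n(h')\to q(h')-q(h'-h)$.

Fix $k$. Let $\mathcal C$ be the $\sigma$-field recording the cells in which $X_1,\dots,X_n$ fall. Let $\xi_n\in H_k$ equal $\alpha_n(1_C)/P(C)$ on the cell $C$. Then $\xi_n$ has identity covariance, $Eq(\xi_n)=\tau_k$, and $\xi_n$ converges in law to a standard Gaussian vector $\xi$ in $H_k$. Since $E[L_n(h)\mid\mathcal C]=\ell_n(\xi_n)$, we have for $h\in H_k$

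$$E[L_n(h)\mid\mathcal C]=q(\xi_n)-q(\xi_n-h)+o_{L^1}(1).\tag{2.6}$$

Given $\eta>0$, there is a finite set $\Gamma\subset H_k$ with $\limsup_nE\min_{h\in\Gamma}q(\xi_n-h)\le\eta$. We may include in it $0$ and any other prescribed points. Put $Y_n^\Gamma=\max_{h\in\Gamma}L_n(h)$, so that $0\le Y_n^\Gamma\le Y_n$. By (2.6), for any events $B=B_n\in\mathcal C$,

$$E[Y_n^\Gamma;B^c]\ge E[q(\xi_n);B^c]-\eta-o(1).\tag{2.7}$$

Taking $B$ empty proves (a).

In (b), clearly (2.3) implies (2.4) and (2.4) implies (2.5). Assume from now on that $\limsup b_n<\infty$ and that (2.5) holds.

*Step 2. Uniform integrability.* Fix $h$ and write $L=L_n(h)$. There is a constant $C$ such that, for large $n$, $EL\ge-C$ and $EY_N\le C$ for all $N\ge n$. Thus $EL_-\le2C$ and $\pi=\Pr(L>x)\le C/x$.

A sum of $m$ independent copies of $L$ has the law of $S_{mn}\varphi_{n,h}\le Y_{mn}$. Integrating it over the event that exactly one copy exceeds $x$ gives

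$$C\ge m(1-\pi)^{m-1}E[L;L>x]-2Cm^2\pi .$$

Let $x\to\infty$ and then $m\to\infty$. This shows that the positive parts of $L_n(h)$, for large $n$, are uniformly integrable. Hence so are the $Y_n^\Gamma$, and (2.5) yields

$$\limsup_nEY_n^\Gamma\le\tau.\tag{2.8}$$

*Step 3. Neighboring minorants are close.* Let $h,h'\in H_k$ and $r>0$ satisfy $q(h-h')\le r^2$. Take $B=\{q(\xi_n-h)<r^2\}$ and $\Gamma\ni h,h'$. By (2.6)–(2.8),

$$E[Y_n^\Gamma-L_n(h);B]\le\tau-\tau_k+\eta+E[q(\xi_n-h);B]+o(1),$$

and the same holds with $h'$ in place of $h$ and the same $B$. Both integrands on the left are nonnegative, and $q(\xi_n-h')\le4r^2$ on $B$. Adding, and letting $\eta\to0$, we get

$$E[\,|L_n(h)-L_n(h')|;B]\le2(\tau-\tau_k)+5r^2\Pr(B)+o(1).\tag{2.9}$$

Here $\liminf_n\Pr(B)\ge\pi_k=\Pr(q(\xi-h)<r^2)$. As $k\to\infty$, $q(\xi-h)$ converges in law to $\sum\lambda_j(Z_j-\langle h,f_j\rangle)^2$. This is a convergent series of independent nonnegative terms, each arbitrarily small with positive probability. So $\liminf_k\pi_k>0$.

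We now remove the event $B$. Put $\tilde L_n(h)=L_n(h)-E[L_n(h)\mid\mathcal C]$. Centering at most doubles the left side of (2.9). Given $\mathcal C$, the difference $\tilde L_n(h)-\tilde L_n(h')$ is a sum of independent centered variables. Its conditional absolute mean is a function $m_n(N)$ of the vector $N$ of cell counts. This function is defined for every vector of nonnegative integers. It is subadditive, and by Jensen's inequality it is nondecreasing in each coordinate.

Let $N^\circ$ have coordinates $\lfloor nP(C)/2\rfloor$, and let $\Omega_n=\{N^\circ\le N\le3N^\circ\}$. Then $\Pr(\Omega_n)\to1$, and on $\Omega_n$ we have $m_n(N^\circ)\le m_n(N)\le3m_n(N^\circ)$. Therefore (2.9) gives

$$\limsup_nE[\,|\tilde L_n(h)-\tilde L_n(h')|;\Omega_n]\le30r^2+12(\tau-\tau_k)/\pi_k.\tag{2.10}$$

*Step 4. The minorants are identified.* Fix $h\in H$ and $c^2>q(h)$. Apply (2.10) to consecutive points of $0,h/m,2h/m,\dots,h$, with $r=c/m$, and add. Since $L_n(0)=0$,

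$$\limsup_k\limsup_nE[\,|\tilde L_n(h)|;\Omega_n]\le30c^2/m .$$

As $m$ is arbitrary, the left side is zero. In (2.6) the main term is $2q(h,\xi_n)-q(h)$, and $q(h,\xi_n)$ is $\alpha_n$ of the projection of $Ah$ on $H_k$. That projection tends to $Ah$ as $k\to\infty$. Since $L_n(h)$ does not depend on $k$, we conclude that

$$L_n(h)=2\alpha_n(Ah)-q(h)+o_p(1)=W_n(A)-\sum_j\lambda_j(\alpha_n(f_j)-\langle h,f_j\rangle)^2+o_p(1).$$

The vectors $(\sqrt{\lambda_j}\,\alpha_n(f_j))_j$ are tight in $\ell^2$, and the vectors $(\sqrt{\lambda_j}\langle h,f_j\rangle)_j$, $h\in H$, are dense there. Maximizing over large finite sets of $h$, we obtain

$$(W_n(A)-Y_n)_+\xrightarrow{p}0.\tag{2.11}$$

*Step 5. Conclusion.* Let $\epsilon_x=\tau-E\min(\sum\lambda_jZ_j^2,x)$, which tends to $0$ as $x\to\infty$. By (2.5) and (2.11),

$$\limsup_nE|\min(Y_n,x)-\min(W_n(A),x)|\le\epsilon_x .$$

Since $W_n(A)$ is tight, (2.3) follows. This proves (b).

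If $b_n\to\tau<\infty$, then (2.5) holds, and hence so does (2.3). Both $Y_n$ and $W_n(A)$ are nonnegative and converge in law with convergence of means. They are therefore uniformly integrable, and $E|Y_n-W_n(A)|\to0$. The converse holds because $EW_n(A)=\tau$. □

REMARKS. (i) Given (C2) and $\tau<\infty$, the one-sided estimate $\limsup b_n\le\tau$ is all that has to be checked.

(ii) By the Hahn–Banach theorem, a convex functional is a supremum of integrals if it is lower semicontinuous for a topology generated by integrable functions. If its directional derivative at $P$ is $G\mapsto GV$, then $T(P)+V$ may be added to $\Phi$. Concave functionals are handled by a change of sign.

(iii) Second derivatives of convex functions on open subsets of Banach spaces are studied by Borwein and Noll (1994). Here $T$ is defined only on probability measures and need not be continuous. For nonatomic $P$, the measures in (C2) are singular with respect to $P_n$.

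EXAMPLES. (i) Let $T(G)=-\inf_\theta G\gamma_\theta$, where the $\gamma_\theta$ are integrable contrast functions indexed by any set and $\theta_0$ minimizes $P\gamma_\theta$. Then $Y_n=S_n\gamma_{\theta_0}-\inf_\theta S_n\gamma_\theta$, a log likelihood ratio when $-\gamma_\theta$ is a log density. Under (C1) and (C2), the trace formula $EY_n\to\tau<\infty$ implies the weighted chi-square limit. No entropy or Donsker condition is assumed.

(ii) Condition (2.5) is not automatic. Let $P$ be nonatomic on the line, let $f\in L^2_0$ have norm one, and put $T(G)=\max\{\sum_xG(\{x\})^2,(Gf)^2\}$. Since $y^2=\sup_a(2ay-a^2)$, (C1) holds. So does (C2), with $\tau=1$, and $b_n\le2$. But $Y_n=\max(1,\alpha_n(f)^2)$, whose limit is not of the form (1.3).

## 3. L- and M-Statistics.

### 3.1 Introduction.

For L-statistics, $P$ is a law on the line with an arbitrary d.f. $F$, and

$$T_L(F)=\int_0^1F^{-1}(u)J(u)\,du .$$

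Put $p(u)=u(1-u)$. Let $\nu=dF^{-1}$ be the image under $F$ of Lebesgue measure on $\{0<F<1\}$. We assume

$$\int_0^1(1+|F^{-1}|)\,|J|\,du<\infty,\qquad\int p\,|J|\,d\nu<\infty.\tag{3.1}$$

Then $T_L(F)$, $T_L(F_n)$ and the influence function

$$V(y)=-\int_{\{0<F<1\}}(1\{y\le x\}-F(x))J(F(x))\,dx$$

are defined. Let $K(v)=\int_0^vJ$ and

$$D(u,s)=K(u+s)-K(u)-sJ(u).$$

When $s$ lies outside $[-u,1-u]$, it is replaced by the nearest endpoint.

Write $X_i=F^{-1}(U_i)$, where the $U_i$ are uniform with empirical d.f. $G_n$. Put $B_n(u)=\sqrt n(G_n(u)-u)$, and let $B$ be a Brownian bridge. Fubini's theorem gives the identity $T_L(F_n)-T_L(F)=\int[K(F)-K(F_n)]\,dx$ used by Boos. Hence $Y_n=-R_n((0,1))$, where

$$R_n(\Gamma)=n\int_\Gamma D(u,G_n(u)-u)\,d\nu(u).\tag{3.2}$$

For M-statistics, the sample space is arbitrary and the true parameter is placed at $0$. Let $\psi_t(x)$, for $t$ near $0$, be jointly measurable and $P$-integrable. Put $\mu(t)=P\psi_t$ and $V=\psi_0$. We assume

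$$\mu(0)=0,\qquad\mu'(0)=-1,\qquad0<\sigma^2=PV^2<\infty,\tag{3.3}$$

$$t\mapsto\psi_t(x)-t\,m(x)\ \text{ is nonincreasing, for some }0\le m\in L^2(P).\tag{3.4}$$

The value $-1$ normalizes a negative slope. Condition (3.4) covers all scores nonincreasing in $t$, all scores with a square integrable Lipschitz constant, and their sums.

Put $\Lambda(t)=S_n\psi_t$. We call $T_n$ a *consistent solution* if $T_n\xrightarrow{p}0$ and $\Lambda(T_n-)\ge0\ge\Lambda(T_n+)$ with probability tending to one. By (3.4), exact roots satisfy these inequalities.

### 3.2 The theorem for L-statistics.

Let $J$ be nondecreasing. Then $D(u,s)\ge0$, and $D(u,s)$ increases with $|s|$ on each side of $0$. Put $D^*(u,s)=D(u,s)+D(u,-s)$. For $M\ge2$, $h>0$ and Borel sets $\Gamma\subset(0,1)$, define

$$a_M(h,\Gamma)=h^{-2}\int_\Gamma D^*\big(u,\min\{h\sqrt{p(u)},\,Mp(u)\}\big)\,d\nu(u),\qquad a_M(\Gamma)=\limsup_{h\downarrow0}a_M(h,\Gamma).$$

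Second differences with step $h\sqrt p$ are those of Ditzian and Totik (1987). Our conditions are as follows.

**(L1)** The measures $\rho_h(du)=h^{-2}D(u,h)\,\nu(du)$ converge vaguely on $(0,1)$ to a Radon measure $\rho$, as $h\to0$ through values of both signs.

**(L2)** For every $M$, $a_M(\{p<\delta\})\to0$ as $\delta\downarrow0$.

THEOREM 2. *Let $J$ be nondecreasing and assume* (3.1).

(a) *$Y_n=O_p(1)$ if and only if $a_M((0,1))<\infty$ for every $M$.*

(b) *$T_L(F_n)$ has a second order expansion about $T_L(F)$, with influence function $V$, if and only if* (L1) *and* (L2) *hold. In that case $\int p\,d\rho<\infty$ and*

$$Y_n=-\int B_n^2\,d\rho+o_p(1)\xrightarrow{d}-\int B^2\,d\rho.\tag{3.5}$$

LEMMA 1. *Let $a\ge0$, let $\omega$ be a $\sigma$-finite measure, and let $E_u$ be jointly measurable events with $\Pr(E_u)\ge c>0$. If $\Pr(\int a(u)1_{E_u}d\omega>y)<c/2$, then $\int a\,d\omega\le2y/c$.*

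PROOF. By monotone convergence we may suppose $0<\int a\,d\omega<\infty$. The ratio $\int a1_{E_u}d\omega/\int a\,d\omega$ lies in $[0,1]$ and has mean at least $c$. So it exceeds $c/2$ with probability at least $c/2$. □

LEMMA 2. *For each $M\ge2$ there are $c_M,C_M>0$ such that, for all $\Gamma$ and $y>0$:*

(i) $\limsup_n\Pr(R_n(\Gamma)>y)\le4/M+C_Ma_M(\Gamma)/y$;

(ii) *if $\limsup_n\Pr(R_n(\Gamma)>y)<c_M$, then $a_M(\Gamma)\le C_My$.*

PROOF. (i) Suppose $a_M(\Gamma)<\infty$, and fix a small $h_0$ with $a_M(h_0,\Gamma)<\infty$. Its integrand equals $D^*(u,Mp)$ outside a compact subset of $(0,1)$. Hence $\int_\Gamma D^*(u,Mp)\,d\nu<\infty$, and so $\sup_{h>0}a_M(h,\Gamma)<\infty$.

Daniels' inequality states that $\Pr(\sup_uG_n(u)/u\ge x)\le1/x$ (see Shorack and Wellner (1986)). Applied at both ends, it shows that $\Omega=\{|G_n(u)-u|\le Mp(u)\text{ for all }u\}$ has probability at least $1-4/M$.

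For each $u$, split according to the integer $k$ with $(k-1)\sqrt{p/n}<|G_n(u)-u|\le k\sqrt{p/n}$. On $\Omega$, only values with $(k-1)\sqrt{p/n}<Mp$ occur. Bernstein's inequality then gives

$$E[R_n(\Gamma);\Omega]\le\sum_{k\ge1}2k^2e^{-(k-1)^2/(2+M)}\,a_M(k/\sqrt n,\Gamma).$$

The upper limit of the right side is at most $C_Ma_M(\Gamma)$. Markov's inequality proves (i).

(ii) There is $c=c(M)>0$ such that, whenever $np(u)\ge1$, each of the events

$$G_n(u)\ge\min\{1,u+2M\sqrt{p/n}\},\qquad G_n(u)\le\max\{0,u-2M\sqrt{p/n}\}$$

has probability at least $c$. To see this, pass to subsequences of pairs $(n,u)$. If $np\to\infty$, use the central limit theorem. If $np$ is bounded and $n\to\infty$, then $nG_n(u)$ or $n(1-G_n(u))$ has a Poisson limit, which charges $0$ and arbitrarily large values. If $n$ is bounded, then $G_n(u)$ takes each of the values $0$ and $1$ with probability bounded below.

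Take $c_M=c/2$. By Lemma 1, for all large $n$,

$$\int_{\Gamma\cap\{np\ge1\}}D^*(u,2M\sqrt{p/n})\,d\nu\le\frac{4y}{cn}.$$

For small $h$ put $n=\lfloor h^{-2}\rfloor$. On $\{np\ge1\}$ use $h\sqrt p\le\sqrt{p/n}$. On $\{1\le2^jnp<2\}$, $j\ge1$, use $Mp\le2M\sqrt{p/(2^jn)}$ and the last display at sample size $2^jn$. Summing gives $a_M(h,\Gamma)\le16y/c$. □

PROOF OF THEOREM 2. Part (a) is immediate from Lemma 2. The lemma also shows that (L2) is equivalent to

$$\lim_{\delta\downarrow0}\limsup_n\Pr(R_n(\{p<\delta\})>y)=0\quad\text{for all }y>0.\tag{3.6}$$

*The central part.* For $I=\{p\ge\delta\}$ and bounded Borel $f$, put

$$\Psi_h(f)=h^{-2}\int_ID(u,hf(u))\,d\nu(u).$$

Suppose $\rho_h(I)$ is bounded as $h\to0$. For small $h$, $\Psi_h$ is nonnegative and convex on the ball $\|f\|_\infty\le r$, and is bounded there by $r^2(\rho_{rh}(I)+\rho_{-rh}(I))$. Hence on each fixed ball the $\Psi_h$ are Lipschitz, with a constant independent of small $h$.

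Now assume (L1), and consider only intervals $I$ whose endpoints are not atoms of $\rho$. Then $\Psi_h(f)\to\int_If^2d\rho$ for step functions whose jumps avoid the atoms. By the Lipschitz property, $\Psi_h(f_h)\to\int_If^2d\rho$ whenever $f_h\to f$ uniformly and $f$ is continuous. Donsker's theorem gives

$$R_n(I)=\Psi_{1/\sqrt n}(B_n)=\int_IB_n^2\,d\rho+o_p(1).\tag{3.7}$$

If also $Y_n=O_p(1)$, the variables $\int_IB^2d\rho$ are bounded in probability uniformly in $I$. Lemma 1, with $E_u=\{B(u)^2\ge p(u)\}$, then yields

$$\int p\,d\rho<\infty.\tag{3.8}$$

*Sufficiency.* By (3.6) and (3.7), $Y_n=O_p(1)$, so (3.8) holds. Since $E\int_{I^c}B_n^2d\rho=\int_{I^c}p\,d\rho$, we obtain (3.5).

The measure $\rho$ is carried by the closure of the range of $F$. For $u$ in that set, $1\{U_i\le u\}=1\{F(X_i)\le u\}$ almost surely. So $\int B_n^2d\rho$ is the quadratic form with kernel

$$\int(1\{F(x)\le u\}-u)(1\{F(y)\le u\}-u)\,d\rho(u).$$

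This kernel is degenerate and nonnegative definite. Its trace and its diagonal mean both equal $\int p\,d\rho$. By (2.2), (3.5) is a second order expansion.

*Necessity.* Suppose (2.1) holds, and regard the $f_j$ as functions of $U$. By (a), $\rho_h(I)$ is bounded as $h\to0$ for every $I$. Let $f$ be continuously differentiable with support in the interior of $I$, and put

$$q(f)=-\sum_j\lambda_j\Big(\int_0^1f'f_j\,du\Big)^2 .$$

For a fixed real $L\ne0$, sample the $U_i$ from the contiguous density $1+Lf'/\sqrt n$. Three facts hold under this law.

- $\|B_n-Lf\|_\infty$ is bounded in probability, uniformly in $L$.
- $R_n(I^c)$ has the same law as under uniform sampling.
- By contiguity and Le Cam's third lemma, $-Y_n\xrightarrow{d}-\sum\lambda_j(Z_j+L\int f'f_j)^2$. This limit is $L^2q(f)+O_p(|L|)$ as $|L|\to\infty$.

Now $R_n(I)=L^2\Psi_{L/\sqrt n}(B_n/L)$. The three facts and the Lipschitz property give, for large $|L|$,

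$$\limsup_n|\Psi_{L/\sqrt n}(f)-q(f)|\le C/|L|,$$

with $C$ independent of $L$. Since $h^2\Psi_h(f)$ is monotone on each side of $0$, we may interpolate between the points $L/\sqrt n$. Letting $L\to\pm\infty$ shows that $\Psi_h(f)\to q(f)$ as $h\to0$ from both sides.

Let $\rho'$ and $\rho''$ be vague limit points of $\rho_h$. Take a compact set $\Gamma$ inside an open set $O\subset(0,1)$. Choose $0\le f\le1$ as above, equal to $1$ near $\Gamma$ and compactly supported in $O$. Monotonicity of $D$ gives $\rho'(\Gamma)\le q(f)\le\rho''(O)$. By regularity and symmetry, $\rho'=\rho''$. This is (L1).

Now (3.7) and (3.8) hold, and $q(f)=\int f^2d\rho$. The derivatives $f'$ are dense in $L_0^2(0,1)$, so the forms $-W_n(A)$ and $\int B_n^2d\rho$ have the same operator. By (2.2) they differ by $o_p(1)$. Subtracting (3.7) gives $R_n(I^c)=\int_{I^c}B_n^2d\rho+o_p(1)$. Hence (3.6) holds, and with it (L2). □

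REMARK. The sufficiency proof uses only (3.2), which is linear in $J$. So an expansion also holds if $J$ satisfies (3.1) and is a difference of two integrable nondecreasing scores satisfying (L1) and (L2). Suppose, for instance, that $J$ is Lipschitz and differentiable $\nu$-a.e., and that $E|X|<\infty$. Write $J(u)=(J(u)+Cu)-Cu$. Both parts have $D(u,s)=O(s^2)$, and dominated convergence gives (3.5) with $d\rho=\frac12J'd\nu$. This contains the corollary to Boos's Theorem 3.

EXAMPLE. The kernel need not be obtainable from pointwise derivatives. Let $\zeta=\sum_{k\ge1}4^{-k}\epsilon_k$ and $\zeta'=2\sum_{k\ge1}4^{-k}\epsilon_k'$, with independent fair binary digits. Let $\nu$ be the law of $\frac14+\zeta$, and let $J$ be the d.f. of $\frac14+\zeta'$. Both $F^{-1}$ and $J$ are continuous and singular.

The difference $\zeta'-\zeta$ is uniform on $[-\frac13,\frac23]$, so $\rho_h$ has mass $\frac12$ for small $|h|$. Inspecting the first nonzero digit shows that $\zeta\le4|\zeta'-\zeta|$. Hence $\rho_h\to\frac12\delta_{1/4}$. Condition (L2) is trivial, and $Y_n\xrightarrow{d}-\frac3{32}Z_1^2$. Yet $J'=0$ $\nu$-a.e., so the classical formula gives the kernel zero.

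### 3.3 The theorem for M-statistics.

Put $d_t=\psi_t-V$. By (3.4), for $s<t$,

$$P|d_t-d_s|\le|\mu(t)-\mu(s)|+2(t-s)Pm.\tag{3.9}$$

In particular $P|d_t|=O(|t|)$. We truncate $d_t$ on the side not controlled by (3.4):

$$\bar d_t=\max(d_t,-1)\ \ (t\ge0),\qquad\bar d_t=\min(d_t,1)\ \ (t<0),\qquad\bar\psi_t=V+\bar d_t .$$

Then $\bar\psi_t$ also satisfies (3.4), and $|\bar d_t|\le\min(|d_t|,1)+|t|m$. Thus $\|\bar d_t\|\to0$. Regress $\bar\psi_t$ on $V$:

$$\bar\psi_t=c_t(V-v_t)+e_t,\qquad e_t\perp1,V.\tag{3.10}$$

Here $c_t$ and $v_t$ are numbers, and $c_t\to1$. Our conditions are as follows.

**(M1)** $e_t/t$ converges in $L^2(P)$ to some $g$, as $t\to0$.

**(M2)** $(t-v_t)/t^2$ has a finite approximate limit $\beta$ at $0$. That is, it tends to $\beta$ as $t\to0$ outside a measurable set $N$ of Lebesgue density zero at $0$.

THEOREM 3. *Assume* (3.3) *and* (3.4), *and let $T_n$ be any consistent solution. Then $T_n$ has a second order expansion about $0$, with influence function $V$, if and only if* (M1) *and* (M2) *hold. In that case*

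$$Y_n=\beta\,\alpha_n(V)^2+\alpha_n(V)\,\alpha_n(g)+o_p(1)\xrightarrow{d}\lambda_+Z_1^2+\lambda_-Z_2^2,\tag{3.11}$$

*where $2\lambda_\pm=\beta\sigma^2\pm\sigma(\beta^2\sigma^2+\|g\|^2)^{1/2}$.*

We shall condition approximately on the value of a sum. To include lattice laws we smooth with a band-limited density, as in the local limit theory of Stone (1965).

Choose $a_0,c_0>0$ so that $E|e^{iaV(X_1)}-e^{iaV(X_2)}|\ge\sqrt2\,c_0|a|$ for $|a|\le a_0$. Let $\kappa$ be the Fejér density whose characteristic function $\hat\kappa$ is supported on $[-a_0,a_0]$. It is symmetric and bounded, and $\kappa(u)=O(u^{-2})$. Let $\phi$ be the $N(0,\sigma^2)$ density.

LEMMA 3. *Let $V_n\to V$ in $L^2(P)$, $\sqrt n\,PV_n\to-s$, and $P|r_n|=O(n^{-1/2})$. Put $u_n=\sqrt n(e^{ir_n}-1)$. Let $E^\kappa$ denote expectation when the law of the sample is reweighted in proportion to $\kappa(S_nV_n)$.*

(i) *$\sqrt n\,E\kappa(y+S_nV_n)-\phi(s-y/\sqrt n)\to0$ uniformly in $y$. The same holds with one summand omitted.*

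(ii) *If $\liminf|E^\kappa e^{iS_nr_n}|>0$, then $\|u_n\|$ is bounded.*

(iii) *If $\|u_n\|$ is bounded and $P(Vu_n)\to0$, then $E^\kappa e^{iS_nr_n}-(Pe^{ir_n})^n\to0$.*

PROOF. Put $\chi_n(a)=P\exp(iaV_n/\sqrt n+ir_n)$. Fourier inversion gives

$$\sqrt n\,E[\kappa(y+S_nV_n)e^{iS_nr_n}]=\frac1{2\pi}\int\hat\kappa(a/\sqrt n)\,e^{iay/\sqrt n}\chi_n(a)^n\,da.\tag{3.12}$$

For real $f$ let

$$\Theta(f)^2=1-|Pe^{if}|^2=\tfrac12E|e^{if(X_1)}-e^{if(X_2)}|^2 .$$

Then $\Theta$ is even and subadditive, $\Theta(f)\le\|f\|$, and $|Pe^{if}|^n\le e^{-n\Theta(f)^2/2}$. Bounding an $L^2$ norm below by an $L^1$ norm gives $\Theta(aV+f)\ge c_0|a|-2P|f|$ for $|a|\le a_0$. Hence, for large $n$ and $|a|\le a_0\sqrt n$,

$$\sqrt n\,\Theta(aV_n/\sqrt n+r_n)\ge c_0|a|/2-C .$$

So dominated convergence applies in (3.12).

If $r_n=0$, then $\chi_n(a)^n\to\exp(-ias-\sigma^2a^2/2)$, which proves (i).

If $\sqrt n\,\Theta(r_n)\to\infty$ along a subsequence, subadditivity gives $\chi_n(a)^n\to0$ along it for each $a$. This contradicts the hypothesis of (ii). So $u_n$ has bounded variance, and $|Pu_n|\le\sqrt nP|r_n|$ is bounded too.

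For (iii), note that $\sqrt n(e^{iaV_n/\sqrt n}-1)\to iaV$ in $L^2$. Hence $\chi_n(a)-Pe^{iaV_n/\sqrt n}\,Pe^{ir_n}=o(1/n)$. The $n$th powers therefore differ by $o(1)$, and (3.12) gives the result. □

The lemma holds along subsequences. It therefore applies uniformly over the bounded families used below.

PROOF OF THEOREM 3. Write $z=\alpha_n(V)$ and $\hat t=P_nV$.

**Sufficiency.** *Step 1. Truncation.* The function $\bar d_t-e_t$ lies in the span of $1$ and $V$ and has $L^1$ norm $O(|t|)$. So its two coefficients are $O(|t|)$. With (M1), this makes $(\bar d_t/t)^2$ uniformly integrable as $t\to0$. Hence $P(|d_t|>\frac12)=o(t^2)$.

Fix $M$. With probability tending to one, $|d_{\pm M/\sqrt n}(X_i)|\le\frac12$ and $Mm(X_i)/\sqrt n\le\frac12$ for all $i\le n$. Then (3.4) shows that no truncation occurs for $|t|\le M/\sqrt n$. Thus, with $\bar\Lambda(t)=S_n\bar\psi_t$,

$$\Lambda(t)\le\bar\Lambda(t)\ \text{ for }t\ge-M/\sqrt n,\qquad\Lambda(t)\ge\bar\Lambda(t)\ \text{ for }t\le M/\sqrt n.\tag{3.13}$$

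Choose $\delta_n\to0$ with $\sqrt n\delta_n\to\infty$ and $\Pr(|T_n|<\delta_n)\to1$. Put

$$\varepsilon_t=e_t-tg,\qquad W=\beta z^2+z\alpha_n(g),\qquad y=n(t-\hat t).$$

We have $nt^2=z^2+y(t+\hat t)$ and $tS_ng=z\alpha_n(g)+yP_ng$. So (3.10) and (M2) give

$$\bar\Lambda(t)=W-y+S_n\varepsilon_t+o_p(1)(1+|y|),\tag{3.14}$$

uniformly over $|t|\le\delta_n$, $t\notin N$.

*Step 2. Two averaged bounds.* Let $U$ have density $\kappa$ and be independent of the sample, and put $\tilde t=\hat t+U/n$. By Lemma 3(i), given either half of the sample, $\tilde t$ has a density bounded by $C\sqrt n$. We claim that

$$\Xi_n=\int_{|t|\le\delta_n}\frac{(S_n\varepsilon_t)^2}{1+n^2(t-\tilde t)^2}\,n\,dt\xrightarrow{p}0,\tag{3.15}$$

$$\sup_{r>0}\ r^{-1}\operatorname{Leb}\big(N\cap[-\delta_n,\delta_n]\cap[\tilde t-r,\tilde t+r]\big)\xrightarrow{p}0.\tag{3.16}$$

It suffices to work on the event $|\tilde t|\le M/\sqrt n$.

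By (M1), $\omega_n=\sup_{0<|t|\le\delta_n}\|\varepsilon_t\|^2/t^2\to0$. Also $P\varepsilon_t=0$. Split $S_n\varepsilon_t$ into its two half-sample sums, and condition on the half concerned. The mean of $\Xi_n$ on our event is then at most

$$C\sqrt n\int_{|u|\le M/\sqrt n}\int_{|t|\le\delta_n}\frac{\omega_nnt^2}{1+n^2(t-u)^2}\,n\,dt\,du\le2CM\omega_n(2\pi M^2+4\delta_n),$$

where we used $t^2\le2u^2+2(t-u)^2$. This proves (3.15).

In (3.16), radii $r\ge M/\sqrt n$ contribute $o(1)$, because the interval lies in $[-2r,2r]$ and $N$ has density zero. Smaller radii involve only $N\cap[-2M/\sqrt n,2M/\sqrt n]$, which has measure $o(n^{-1/2})$. By the Hardy–Littlewood weak type inequality, the centers at which their supremum exceeds a fixed positive number form a set of measure $o(n^{-1/2})$. The density bound for $\tilde t$ now gives (3.16).

*Step 3. Location of the solution.* Fix $\epsilon>0$ and $K\ge1$. Consider the event on which $|z|$, $|W|$, $|U|$ and $P_nm$ are at most $K$, and $\Delta=Y_n-W>\epsilon$. We discard events of vanishing probability.

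Let $\mathcal J=[T_n-\Delta/(4Kn),\,T_n)$. For $t\in\mathcal J$ we have $y\ge W+3\Delta/4$. So for large $n$, $-(K+1)/\sqrt n\le t\le\delta_n$. By (3.4) and $\Lambda(T_n-)\ge0$, we also have $\Lambda(t)\ge-\Delta/4$. Moreover $1+|y|$ and $1+n|t-\tilde t|$ are at most $C\Delta$, where $C=C(K,\epsilon)$.

Now (3.13) and (3.14) give $S_n\varepsilon_t\ge\Delta/4$ on $\mathcal J\setminus N$. By (3.16), this set fills at least half of $\mathcal J$. Hence

$$\Xi_n\ge\frac{\Delta}{8K}\cdot\frac{(\Delta/4)^2}{(C\Delta)^2}\ge\frac{\epsilon}{128KC^2}.$$

By (3.15), the event has vanishing probability. The case $Y_n-W<-\epsilon$ is symmetric, with an interval to the right of $T_n$. Letting $K\to\infty$ gives $Y_n=W+o_p(1)$. Since $g\perp V$, diagonalizing this form of rank at most two gives (3.11).

**Necessity.** Suppose (2.1) holds. Write $f_j=\gamma_jV+f_j^\perp$ with $f_j^\perp\perp V$. Then

$$W_n(A)=\beta z^2+z\alpha_n(g)+W^\perp,$$

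where $\beta=\sum\lambda_j\gamma_j^2$, $g=2\sum\lambda_j\gamma_jf_j^\perp$ and $W^\perp=\sum\lambda_j\alpha_n(f_j^\perp)^2$. Here $g\perp1,V$. The pair $(z,W^\perp)$ converges in law to an independent pair, whose second member has absolute mean at most $\sum|\lambda_j|$.

Introduce the model score

$$\psi_t^\circ=V+tg-t+\beta t^2,\qquad\Lambda^\circ(t)=S_n\psi_t^\circ .$$

It satisfies

$$\Lambda^\circ(T_n)=-W^\perp+o_p(1),\qquad\frac{d\Lambda^\circ}{dt}=-n(1-P_ng-2\beta t).\tag{3.17}$$

Let $I$ be $[M,2M]$ or $[-2M,-M]$, with $M\ge1$. For $s\in I$ put $t=s/\sqrt n$. Let $\Pr_s$ be the law of the sample reweighted in proportion to $\kappa(\Lambda^\circ(t))$. Let $\Pr^*$ be the joint law obtained by choosing $s$ uniformly in $I$ and then sampling from $\Pr_s$.

*Step 1. The two score sums are close.* We show that

$$\lim_{K\to\infty}\ \sup_{M\ge1}\ \limsup_n\ {\Pr}^*(|\Lambda(t)-\Lambda^\circ(t)|>K)=0.\tag{3.18}$$

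By Lemma 3(i), the likelihood ratio of the sample under $\Pr^*$ is

$$(1+o(1))\int_I\frac{\sqrt n\,\kappa(\Lambda^\circ(s/\sqrt n))}{M\phi(s)}\,ds .$$

It is always $O(\sqrt n)$, so the event $|P_ng|>\frac14$, of probability $O(1/n)$, may be ignored. Off that event, substitute $u=\Lambda^\circ(s/\sqrt n)$ and use (3.17). The ratio is then bounded by a constant depending on $M$, and it equals $1_I(z)/(M\phi(z))+o_p(1)$. Restricting the integral to $|u|>K$ multiplies this approximation by $\int_{|u|>K}\kappa$.

It follows that sample events of vanishing probability also have vanishing $\Pr^*$-probability. Using the asymptotic independence of $z$ and $W^\perp$, we also get

$$\limsup_n{\Pr}^*(|\Lambda^\circ(t)|>K)\le\int_{|u|>K}\kappa,\qquad\limsup_n{\Pr}^*(|W^\perp|>K)\le K^{-1}\sum|\lambda_j| .$$

These bounds do not involve $M$. By (3.17), $n|t-T_n|\le2|\Lambda^\circ(t)|+2|W^\perp|+o_p(1)$. So $\Lambda^\circ(t)$ and $n(t-T_n)$ are both bounded in the sense of (3.18). It remains to bound $\Lambda(t)$.

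Put $w_t=\psi_{t-K/n}-\psi_{t+K/n}+2Km/n\ge0$. If $n|t-T_n|<K$, then (3.4) and the definition of $T_n$ give

$$|\Lambda(t)|\le S_nw_t+KP_nm .$$

Choose $\eta_n\to0$ so that, with probability tending to one, $(|V|+|g|)(X_i)\le\eta_n\sqrt n$ for all $i\le n$. Delete from $S_nw_t$ the terms violating this bound. Condition on $X_i$ and apply Lemma 3(i) to the other observations. For large $n$, each term so truncated has $\Pr_s$-mean at most $2Pw_t$, uniformly in $s\in I$.

Now $Pw_t=\ell(t-K/n)-\ell(t+K/n)$, where $\ell(t)=\mu(t)-tPm$ is nonincreasing and $|\ell(t)|\le C_0|t|$ near $0$. Hence the truncated sum has $\Pr^*$-mean at most

$$\frac2M\int_InPw_{s/\sqrt n}\,ds\le\frac{4K\sqrt n}{M}\big[\ell(-3M/\sqrt n)-\ell(3M/\sqrt n)\big]\le24KC_0 .$$

This bound also does not involve $M$. Markov's inequality proves (3.18).

*Step 2. Removal of the reweighting.* Fix $0<\eta<\frac18$. Choose $K$ so that the upper limit in (3.18) is less than $\eta^2$ for all $M$. Call $s\in I$ *good* if $\Pr_s(|\Lambda(t)-\Lambda^\circ(t)|>K)\le\eta$. For large $n$, good points fill a fraction at least $1-\eta$ of $I$. For good $s$ and $|b|\le b_0=1/(4K)$,

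$$\big|E_s\exp\{ib(\Lambda(t)-\Lambda^\circ(t))\}-1\big|\le\tfrac12.\tag{3.19}$$

The estimates below are uniform over such $s$ and $b$. Constants in $O(\cdot)$ may depend on $M$, but $K_1$ and $K_2$ will not.

By Lemma 3(ii), $P[1-\cos b(\psi_t-\psi_t^\circ)]=O(1/n)$. Integrating over $b$ gives $P\min\{(\psi_t-\psi_t^\circ)^2,1\}=O(1/n)$. Hence $\|\bar d_t\|$ and $c_t-1$ are $O(n^{-1/2})$. Put

$$r=\psi_t-c_t\psi_t^\circ,\qquad\bar r=\bar\psi_t-c_t\psi_t^\circ=c_t(t-v_t-\beta t^2)+e_t-c_ttg.\tag{3.20}$$

Then $\bar r\perp V$, both $P|r|$ and $\|\bar r\|$ are $O(n^{-1/2})$, and $P(r\ne\bar r)=O(1/n)$. So $\sqrt n(e^{ibr}-1-ib\bar r)$ is bounded in $L^2$ and tends to $0$ in probability. It therefore tends to $0$ weakly, and Lemma 3(iii) applies to $br$.

Also $S_nr=\Lambda(t)-\Lambda^\circ(t)-(c_t-1)\Lambda^\circ(t)$. The last term tends to $0$ in $\Pr_s$-probability, because $\kappa(u)=O(u^{-2})$ gives $\Pr_s(|\Lambda^\circ(t)|>\epsilon\sqrt n)=O(n^{-1/2})$. Thus (3.19) yields, for large $n$,

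$$|(Pe^{ibr})^n-1|\le\tfrac23,\qquad|b|\le b_0 .$$

Taking continuous logarithms gives $n|Pe^{ibr}-1|\le\log3$. Integrate the real part over $b$, and then use the imaginary part at $b_0$. This gives

$$nP\min(r^2,1)\le K_1,\qquad n\,\big|P[r;|r|\le\tfrac12]\big|\le K_1,$$

where $K_1$ depends only on $b_0$.

To pass from $r$ to $\bar r$, note that

$$|V-c_t\psi_t^\circ|+|t|m\le k_n:=C_Mn^{-1/2}(1+|V|+|g|+m)$$

for some constant $C_M$. On $\{k_n\le\frac12\}$ we have $|\bar r|\le\frac32$, and $\bar r=r$ whenever $|r|\le\frac12$. On $\{k_n>\frac12\}$ we have $|\bar r|\le3k_n$, and $nP[k_n^2;k_n>\frac12]\to0$. So for large $n$,

$$n\|\bar r\|^2\le K_2,\qquad n|P\bar r|\le K_2,$$

with $K_2$ independent of $M$. Since $nt^2\ge M^2$, (3.20) gives at every good point

$$\|e_t/t-g\|\le\frac{\sqrt{K_2}}M+o(1),\qquad\Big|\frac{t-v_t}{t^2}-\beta\Big|\le\frac{K_2}{M^2}+o(1).$$

Given $\epsilon>0$, take $M$ large. For all large $n$, both deviations are then at most $\epsilon$ on a fraction at least $1-\eta$ of $I/\sqrt n$. As $\eta$ is arbitrary, the set of $t$ where either deviation exceeds $\epsilon$ has density zero at $0$. A diagonal argument gives a single set $N$ of density zero outside which both tend to $0$. This proves (M2), and (M1) outside $N$.

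*Step 3. There is no exceptional set in* (M1). As $t\to0$, choose $t'<t<t''$ outside $N$, of the same sign as $t$, with $t''-t'=o(|t|)$. Then $\|e_{t''}-e_{t'}\|=o(|t|)$. By (3.3) and (3.9), $P|\bar d_{t''}-\bar d_{t'}|=o(|t|)$.

These two increments differ by an element of the span of $1$ and $V$, on which all norms are equivalent. Hence $\|\bar d_{t''}-\bar d_{t'}\|=o(|t|)$. By (3.4),

$$|\bar d_t-\bar d_{t'}|\le|\bar d_{t''}-\bar d_{t'}|+(t''-t')m .$$

Projecting gives $\|e_t-e_{t'}\|=o(|t|)$, and (M1) follows. □

COROLLARY. *In the setting of Theorem 3, suppose $(\psi_t-\psi_0)/t\to\dot\psi$ in $L^2(P)$. Then $T_n$ has a second order expansion if and only if $(\mu(t)+t)/t^2$ has a finite approximate limit $b$ at $0$. In that case*

$$Y_n=\alpha_n(V)\,\alpha_n(\dot\psi)+b\,\alpha_n(V)^2+o_p(1).$$

PROOF. Since $|d_t-\bar d_t|\le|d_t|1\{|d_t|>1\}$, this difference has $L^2$ norm $o(|t|)$ and $L^1$ norm $o(t^2)$. Put $\gamma=\langle\dot\psi,V\rangle/\sigma^2$. Then (M1) holds with $g=\dot\psi+1-\gamma V$, and $c_t=1+\gamma t+o(t)$. Finally $c_t(t-v_t)=\mu(t)+t+\gamma t^2+o(t^2)$. So (M2) is the stated condition, with $\beta=b+\gamma$. □

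REMARKS. (i) The corollary contains Boos's Theorem 4. Take $\psi_t(x)=\psi(x-T_0-t)/(-\lambda_F'(T_0))$, in his notation. His conditions make $\psi'$ uniformly continuous and $\psi'(X-T_0)$ square integrable. This gives (3.4) and the $L^2$ derivative, and his assumption $\lambda_F''(T_0)=0$ gives $b=0$.

(ii) The proof of Theorem 3 does not use stochastic equicontinuity of the second order score process. The averaged bound (3.15) replaces it, which is why conditions at the single point $t=0$ suffice.

(iii) The approximate limit cannot be replaced by an ordinary one. Let $X$ have mean $0$ and finite positive variance, and let $\psi_t(x)=x-t-\omega(t)$. Here $\omega$ is a sum of tents of height $4^{-j}$ and half-width $2\cdot4^{-j}$, centered at $2^{-j}$ for $j\ge4$. The corollary applies with $b=0$, although $(\mu(t)+t)/t^2=-1$ at each center.

### 3.4 Hubers and trimmed means.

Boos anticipated the kernels of these two families, which his theorems do not cover. Expansions for smooth $F$ are now classical. We record what the criteria above require of $F$.

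For $J(u)=1\{u>\alpha\}$, condition (L2) is trivial. For small $h>0$, the measures $\rho_h$ and $\rho_{-h}$ live within $h$ of $\alpha$. Their masses are

$$h^{-2}\int_0^h\nu([\alpha-s,\alpha])\,ds\qquad\text{and}\qquad h^{-2}\int_0^h\nu((\alpha,\alpha+s])\,ds .$$

The integrands are monotone. So (L1) holds if and only if $F^{-1}$ has a finite derivative at $\alpha$, and then $\rho=\frac12(F^{-1})'(\alpha)\delta_\alpha$. Under (3.1), this is the exact condition for the one-sided trimmed mean.

By subtraction, if $F^{-1}$ is differentiable at $\alpha$ and $1-\alpha$, the $\alpha$-trimmed mean has an expansion with

$$Y_n\xrightarrow{d}\frac{(F^{-1})'(1-\alpha)B(1-\alpha)^2-(F^{-1})'(\alpha)B(\alpha)^2}{2(1-2\alpha)}.$$

This agrees with Boos's kernel (4.38).

For the Huber score $\max(-k,\min(k,x))$ with population root $0$, suppose $F$ is continuous at $\pm k$ and $\gamma=F(k)-F(-k)>0$. After division by $\gamma$, the score satisfies (3.3) and (3.4) if its variance is positive, and it is differentiable in $L^2$. The corollary shows that an expansion exists if and only if

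$$t^{-2}\int_0^t[F(k+u)-F(-k+u)-\gamma]\,du$$

has a finite approximate limit at $0$. For symmetric $F$ it is enough that $F(k+u)+F(k-u)-2F(k)=o(u)$, which does not require $F'(k)$ to exist. The limiting variance is then Boos's expression (4.40).
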